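# Optimal Capacity Scaling of Arbitrary Optimizers in Learning Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

How many facts can the best possible optimizer store in $T$ steps? We answer this question, up to logarithmic factors, for the $d\times d$ linear associative memory with Gaussian embeddings, frequencies $p_i\propto i^{-\alpha}$, and a vocabulary of large polynomial size. Kim, Nichani, Wu, Bietti and Lee showed that $T$ steps of Muon recover about $d^{2-(1-1/(2\alpha))^T}$ items under a thresholded gradient approximation, and conjectured that Muon keeps pace with Newton's method. We prove that on a fixed training loss, no algorithm exceeds this law. The bound allows unlimited computation, polynomially many parallel queries per step, and exact derivatives of any fixed order. A block variant of Muon attains it with true gradients.

The law changes once the optimizer can compare two minibatches. Orthogonalizing the difference of their gradients recovers about $d^{2-(1-1/\alpha)^T}$ items, and we prove that this rate is optimal as well. In both settings, we determine up to an additive constant the number of sequential steps needed to nearly fill the memory.

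## 1 Introduction

The success of Muon [2] in language model training has renewed the search for better optimizers. Theory usually guides this search by comparing two update rules on a tractable task. Such comparisons leave open how much room remains, and whether further gains should come from curvature, from parallel computation, or from the data.

We study this question for linear associative memory, a standard model of factual recall [3, 4]. A matrix $W\in\mathbb R^{d\times d}$ is trained with cross-entropy to match $N$ random keys to their targets. Item $i$ has frequency $p_i\propto i^{-\alpha}$, where $\alpha>1$. The matrix has room for $\widetilde\Theta(d^2)$ items. Define
$$d_T(\beta):=d^{\,2-(1-1/\beta)^T}.$$
Kim et al. [1] proved that one step of Muon or of Newton's method recovers about $d_1(2\alpha)$ items. After replacing the gradient by a thresholded approximation, they obtained $d_T(2\alpha)$ for $T$ steps of Muon. They argued heuristically that the first step is optimal among first-order updates, suggested that the multi-step law is near-optimal, and conjectured that Muon matches Newton's method throughout training.

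We determine the best rate over all algorithms that learn from derivatives of the loss. An algorithm works in rounds. In each round it may evaluate derivatives of any fixed order at polynomially many points. The vocabulary size $N$ is a sufficiently large power of $d$.

**Theorem 1.1** (Informal version of Theorems 4.1 and 5.1). *Given one training set of size $B$, the largest number of items that any optimizer can recover in $T$ rounds is $\widetilde\Theta(\min\{d_T(2\alpha),B^{1/\alpha}\})$. A block variant of Muon achieves this with one gradient per round.*

Dividing the data into two halves changes the answer.

**Theorem 1.2** (Informal version of Theorems 4.2 and 5.2). *Given separate access to between two and $\mathrm{polylog}(d)$ minibatches of size $B$, the largest number of items that any optimizer can recover in $T$ rounds is $\widetilde\Theta(\min\{d_T(\alpha),B^{1/\alpha}\})$. A spectral method achieves this with two minibatches and four gradients per round.*

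These results have three main consequences.

1. **Curvature cannot improve the exponent.** On a fixed loss, Newton's method, Shampoo, Adam and tensor methods are all bounded by the law that Kim et al. derived for Muon. This holds with any momentum, damping or line search.

2. **Sampling noise can.** The difference of two minibatch gradients weights item $i$ by roughly $\pm\sqrt{p_i/B}$, which halves the power law exponent. For $\alpha=3/2$, one round then recovers $d^{5/3}$ items instead of $d^{4/3}$. For every fixed $T\ge2$, a first-order method using $O(\log d)$ large minibatches reaches polynomially smaller loss than every optimizer restricted to one loss.

3. **Filling the memory takes $\Theta(\log\log d)$ rounds.** We determine the number of rounds up to an additive constant. For large $d$, a second minibatch reduces it by more than half.

Section 3 defines the task and the class of optimizers. Section 4 states the impossibility results and sketches their proof. Section 5 gives the matching algorithms, and Section 6 lists what remains open. Complete proofs are in the appendices.

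## 2 Related Work

**Associative memory and Muon.** The sharp storage threshold of the model is studied in [5, 6], without any restriction on how the memory is found. Muon is analyzed with orthogonal embeddings in [7, 8], and [10] studies its interaction with gradient noise in that setting. For anisotropic embeddings, [9] shows that row normalization can improve one Muon step. The closest work is [1], which analyzes three specific optimizers. We know of no earlier multi-step bound for arbitrary optimizers in this model.

**Lower bounds for optimization.** Classical bounds for parallel and second-order methods use specially constructed functions [12, 13]. Other results treat restricted families of iterations [11, 14], or linear queries to a spiked random matrix [15, 16]. Here the queries are nonlinear in the data, and the answers are exact. Exactness is a substantial obstacle: for suitably designed models, high-precision gradients can extract individual training samples [17].

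**Techniques.** Our recursion of recoverable sets parallels successive decoding of sparse superposition codes [18]. Bounding the information in an adaptive transcript is familiar from adaptive data analysis [19]. To handle exact answers, we combine the Turán–Nazarov inequality [20] with the ray argument of [21]. Our algorithms keep coordinates in reserve to retain independence, as does the construction in [5]. Their analysis uses the add-back-in argument of [1] and a relative perturbation bound for the polar factor in the spirit of [22].

## 3 Setting: Associative Memory

**Linear associative memory.** We use the model of [1]. The keys $v_i$ and targets $u_i$, for $i\in[N]$, are independent with law $\gamma=\mathcal N(0,I_d/d)$. The frequencies $p_i\propto i^{-\alpha}$ sum to one, with $\alpha>1$ fixed. Set
$$Z(x)=\sum_{j=1}^N e^{\langle u_j,x\rangle},\qquad \hat p_W(j\mid i)=\frac{e^{u_j^\top Wv_i}}{Z(Wv_i)}.$$
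For a weight vector $q$, the cross-entropy loss is
$$L(W;q)=-\Big\langle \sum_i q_iu_iv_i^\top,\,W\Big\rangle+\sum_i q_i\log Z(Wv_i).\tag{1}$$
The population loss is $L(W)=L(W;p)$. For a minibatch of size $B$, the weights $q$ are the empirical frequencies of $B$ independent draws from $p$.

The matrix $W$ *recovers* item $i$ if $u_i^\top Wv_i>\max_{j\ne i}u_j^\top Wv_i$. Write $\mathcal R(W)$ for the set of recovered items. An unrecovered item contributes at least $p_i\log 2$ to the loss, so
$$|\mathcal R(W)|\le k\le N/2\quad\Longrightarrow\quad L(W)\gtrsim k^{1-\alpha}.\tag{2}$$

**Optimizers.** Fix an integer $\kappa\ge2\alpha+2$, as large as desired. A *$T$-round optimizer* for the weights $q^{(1)},\dots,q^{(M)}$ is any randomized measurable procedure of the following form.

- It is given all keys and all weight vectors.
- In each round, it uses its earlier answers to choose up to $d^\kappa$ matrices of Frobenius norm at most $d^\kappa$.
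- At these matrices, it receives the exact value and all derivatives of order at most $\kappa$ of every loss $L(\cdot\,;q^{(s)})$.
- After $T$ rounds, it outputs an arbitrary matrix $\widehat W$.

Training with a fresh minibatch at each step is a special case with $M=T$. Access to per-example gradients is outside the model.

**Standing assumptions.** Unless stated otherwise,
$$1\le T\le\log d,\qquad d\le B\le d^\kappa,\qquad M\le(\log d)^\kappa,\qquad d^{C_\star}\le N\le\mathrm{poly}(d),$$
where $C_\star$ is a sufficiently large constant depending only on $\alpha$ and $\kappa$. We write $\ell=\log N$. Tildes hide powers of $\log d$, uniformly in $T,B,M$. The abbreviation w.h.p. means with probability $1-o(1)$ as $d\to\infty$.

## 4 Limits of Arbitrary Optimizers

### 4.1 Recovery after $T$ rounds

**Theorem 4.1** (one loss). *Consider a $T$-round optimizer with access to either*

*(a) the exact loss of one minibatch of size $B$; or*

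*(b) the population loss ($B=\infty$), with independent Gaussian noise of standard deviation $d^{-\kappa}$ added to each returned number.*

*Let $k=\min\{d_T(2\alpha),B^{1/\alpha}\}$. Then w.h.p.,*
$$|\mathcal R(\widehat W)|\le\widetilde O(k),\qquad L(\widehat W)\ge\widetilde\Omega(k^{1-\alpha}).$$
*In case (b), both bounds hold without logarithmic factors.*

In particular, Newton's method on a fixed training set cannot overtake the Muon law of [1] while its iterates have polynomial norm.

**Theorem 4.2** (several minibatches). *For a $T$-round optimizer with exact access to $M$ independent minibatches of size $B$, the same two bounds hold w.h.p. with $k=\min\{d_T(\alpha),B^{1/\alpha}\}$.*

Theorems 4.1(a) and 4.2 extend to Gaussian embeddings with invertible covariances of polynomial norm. Indeed, a linear change of variables in $W$ reduces that case to the isotropic one, with a larger $\kappa$.

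For gradient methods with slightly noisy answers, we obtain the loss bound under an explicit condition on $N$. When $\alpha\ge3/2$, it is within a factor $d^\epsilon$ of the condition $N\gtrsim d^{2\alpha+2}$ in [1].

**Theorem 4.3** (explicit vocabulary size). *Fix $\epsilon>0$ and suppose $d^{\max\{2\alpha+2,5\}+\epsilon}\le N\le\mathrm{poly}(d)$. In each of $T$ rounds, let an algorithm query at most $(\log d)^\kappa$ population gradients, at arbitrary matrices. Each entry carries independent Gaussian noise of standard deviation $d^{-2\alpha}$. Then, for some $k\asymp d_T(2\alpha)$, w.h.p. its output recovers no item in $(k,2k]$. In particular, $L(\widehat W)\gtrsim d_T(2\alpha)^{1-\alpha}$.*

### 4.2 A general peeling theorem

Theorems 4.1 and 4.2 follow from a statement that assumes neither a power law nor random keys. Let $J$ contain the supports of all the weight vectors, and put
$$b_i=(q_i^{(1)}v_i,\dots,q_i^{(M)}v_i)\in\mathbb R^{Md},\qquad A=\sum_{i\in J}u_ib_i^\top.$$
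For $i\in H\subseteq J$, define the leverage score, with $0/0=0$, by
$$\operatorname{lev}_i(H)=\sup_x\frac{\langle b_i,x\rangle^2}{\sum_{j\in H}\langle b_j,x\rangle^2}.$$
This is the fraction of the variance of $u_i$ explained by $A$ once all targets outside $H$ are known.

**Theorem 4.4** (one layer per round). *Fix keys of norm at most $2$ and weights supported in a set $J$ with $|J|\le d^\kappa$. Let $S_0\subseteq\dots\subseteq S_T\subseteq J$ satisfy*
$$\operatorname{lev}_i(J\setminus S_{t-1})\le 1/d\qquad\text{for all } i\in J\setminus S_t,\quad 1\le t\le T.\tag{3}$$
*Suppose $N\ge d^{C}$ for a sufficiently large $C=C(\kappa)$. Then every $T$-round optimizer satisfies $\mathcal R(\widehat W)\cap J\subseteq S_T$ w.h.p., uniformly over these choices. Moreover, $\mathbb E|\mathcal R(\widehat W)\setminus J|\le1$.*

For weights of size $i^{-\beta/2}$ and sets $S_t=[k_t]$, condition (3) becomes $k_t^\beta\gtrsim d^2k_{t-1}^{\beta-1}$ with $k_0\asymp d$. The solution is $k_t\asymp d_t(\beta)$, because
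$$d_t(\beta)^\beta=d^2\,d_{t-1}(\beta)^{\beta-1},\qquad d_0(\beta)=d.\tag{4}$$

### 4.3 Proof sketch of Theorem 4.4

By (1), the matching between keys and targets enters the losses only through $A$. All other information comes from sums $\sum_j\varphi(u_j)$ over the unordered vocabulary. A well-chosen sum can locate a target if the optimizer already knows roughly where to look. The proof shows that it must know this before the round begins.

**Exact sums carry little information (Appendix A.1).** Each $\varphi$ is an exponential times a monomial. After orthonormalization, sums of such functions over polynomially many random points have a bounded joint density, even when chosen adaptively. Consequently, all the answers together carry only polynomially much information about a small part of the vocabulary.

**Simulating the answers (Appendices A.2 and A.3).** We show that the first $t$ rounds can be simulated from $A$ and the targets in $S_{t-1}$. By (3), each target outside $S_t$ is then nearly independent of the next queries. Resampling it only translates the vector of sums, and the unsampled vocabulary masks this translation. Translation invariance lets us resample these targets one at a time, although jointly they depend strongly on the past. This advances the simulation by one round.

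## 5 Optimality and Convergence Rate of Spectral Methods

### 5.1 Block Muon

As in [1], we use the stabilized polar map $h_\lambda(G)=G(G^\top G+\lambda^2I)^{-1/2}$. Choose $b=2TM$ disjoint blocks of $m=\lfloor d/b\rfloor$ coordinates, with projections $P_0,\dots,P_{b-1}$. Starting from $W_0=0$, iterate
$$W_{t+1}=W_t+\eta\,\frac dm\,h_{\lambda_t}\Big(\frac dm\,P_tR(W_t)P_t\Big).\tag{5}$$
*Block Muon* takes $R(W)=-\nabla L(W;q)$. Each step therefore applies Muon to a new diagonal block of the true gradient. The parameters $\eta,\lambda_t$ are given in Appendix C.2.

**Theorem 5.1** (multi-step recovery of block Muon). *In either setting of Theorem 4.1, w.h.p. the iterate $W_T$ recovers every item $i\le k$ and satisfies $L(W_T)\le\widetilde O(k^{1-\alpha})$, where $k=\widetilde\Theta(\min\{d_T(2\alpha),B^{1/\alpha}\})$.*

### 5.2 Split Muon

Given two minibatches $q,q'$, let $\Gamma(W)=\nabla L(W;q')-\nabla L(W;q)$. This is the negative gradient for the signed weights $\xi=q-q'$. Items with large positive weight will be recovered by $W$, and those with large negative weight by $-W$. To remove both groups from the next update, *split Muon* runs (5) with
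$$R(W)=\Gamma(W)+\Gamma(-W)-\Gamma(0).$$

**Theorem 5.2** (multi-step recovery of split Muon). *There is $k=\widetilde\Theta(\min\{d_T(\alpha),B^{1/\alpha}\})$ for which the following hold w.h.p.*

*(a) With two minibatches and $T$ rounds, split Muon recovers a constant fraction of the items $i\le k$.*

*(b) With $O(\log d)$ minibatches and $T+1$ rounds, a first-order variant recovers every item $i\le k$ and has population loss $\widetilde O(k^{1-\alpha})$.*

For $T=1$, part (a) uses just two gradients at initialization. With large batches it recovers about $d^{1+1/\alpha}$ items, polynomially more than the two-step law $d_2(2\alpha)$. Part (b) spends an extra round correcting the signs. It still beats every optimizer covered by Theorem 4.1, since
$$\Big(1-\frac1\alpha\Big)^T<\Big(1-\frac1{2\alpha}\Big)^{2T}\le\Big(1-\frac1{2\alpha}\Big)^{T+1}.$$

### 5.3 Rounds needed to fill the memory

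**Corollary 5.3.** *Let $B\ge d^{2\alpha}$ and let $a$ be a sufficiently large constant. The least number of rounds in which an optimizer can recover $d^2/(\log d)^a$ items w.h.p. is*
$$\frac{\log\log d-\log\log\log d}{\log\frac{\beta}{\beta-1}}+O(1),$$
*where $\beta=2\alpha$ for one minibatch and $\beta=\alpha$ for $2\le M\le(\log d)^\kappa$ minibatches.*

*Proof.* By Theorems 4.1, 4.2, 5.1 and 5.2, the optimal count is within fixed powers of $\log d$ of $d^2\exp(-(1-1/\beta)^T\log d)$. The target is thus first reached when $(1-1/\beta)^T\asymp\log\log d/\log d$. ∎

## 6 Conclusion

The scaling law that Kim et al. found for Muon is the limit of all derivative-based optimization on a fixed associative memory loss. Comparing minibatches leads to a faster law, and spectral methods attain both limits.

Several questions remain. Our bounds for exact answers require a large vocabulary exponent $C_\star$, and our population bounds require a small amount of noise. We do not prove that unmodified Muon or Newton's method attains the limit. With several minibatches, the number of recovered items is determined for every $T$, but our upper and lower bounds on the loss differ by one round.

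## A Proof of Theorem 4.4

Let $\Omega=[-1,1]^d$ and let $\gamma'$ be $\gamma$ conditioned on $\Omega$, so that $\mathrm{TV}(\gamma,\gamma')\le2de^{-d/2}$. A *test* is a function
$$\varphi(u)=u^\nu e^{\langle x,u\rangle},\qquad |\nu|\le\kappa,\quad \|x\|\le2d^\kappa,$$
where $\nu$ is a multi-index. For a family of points $X=(X_j)$, write $\varphi[X]=\sum_j\varphi(X_j)$. We use the same notation for vectors of tests.

### A.1 Information in exact sums

**Lemma A.1.** *There is $\Lambda=\mathrm{poly}(d,K)$, with the polynomial depending only on $\kappa$, such that the following holds. Let $X_1,\dots,X_n$ be independent with law $\gamma'$, where $\Lambda\le n\le e^d$. A procedure chooses tests $\varphi_1,\dots,\varphi_K$, each as a function of the earlier answers $y_k=\varphi_k[X]$. Then the mutual information satisfies*
$$I(X_1,\dots,X_g;\,y_1,\dots,y_K)\le\Lambda g/n\qquad\text{for all } g\le n/2.$$

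*Proof.* Throughout, $\Pi$ denotes a bound of the form $\exp(\mathrm{poly}(d,K))$ that does not depend on the tests. Its value may change from line to line.

**Step 1: Small values.** Fix $K$ tests with exponents $x_k$. Let $\mathcal E$ be the space of functions $c+\sum_kP_k(u)e^{\langle x_k,u\rangle}$ with $\deg P_k\le\kappa$. This space is closed under differentiation.

On a line parametrized by arclength, each $f\in\mathcal E$ is an exponential polynomial with at most $D=K(\kappa+1)+1$ terms, counted with multiplicity. Its exponents are real and bounded by $2d^\kappa$. By Rolle's theorem, it has fewer than $D$ zeros unless it vanishes identically.

The Turán–Nazarov inequality [20] states that for $f(s)=\sum_{k\le D}c_ke^{\lambda_ks}$, an interval $I$, and a subset $E\subseteq I$ of positive measure,
$$\sup_I|f|\le e^{|I|\max_k|\operatorname{Re}\lambda_k|}\Big(\frac{C|I|}{|E|}\Big)^{D-1}\sup_E|f|.$$
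Letting exponents merge extends it to polynomial coefficients.

Now let $E\subseteq\Omega$ have relative volume $\varepsilon>0$. Polar coordinates about a maximizer of $|f|$ on $\Omega$ give a segment in $\Omega$, starting at that point, of which $E$ fills a fraction at least $\varepsilon/d$. Applying the inequality on this segment gives
$$\sup_\Omega|f|\le\Pi\,\varepsilon^{-D}\sup_E|f|\qquad(f\in\mathcal E).\tag{6}$$

**Step 2: A density bound.** Let $\psi_1,\dots,\psi_K\in\mathcal E$ be orthonormal and of mean zero under the uniform law on $\Omega$. Taking $E=\{|\psi_k|\le2\}$ in (6) shows that $\sup_\Omega|\psi_k|\le\Pi$.

For a unit vector $\theta$, the function $f=\langle\theta,\psi\rangle$ has mean zero and variance one. Some partial derivative, say $\partial_1f$, therefore has supremum norm at least $1/(2d)$ on $\Omega$. The density of $\gamma'$ is at most $\Pi$, so (6) yields
$$\gamma'\{|\partial_1f|\le\delta\}\le\Pi\delta^{1/D}.$$
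On each line parallel to the first axis, the complementary set splits into $O(D)$ intervals on which $\partial_1f$ is monotone. Integration by parts bounds the integral of $e^{\mathrm isf}$ against the one-dimensional truncated Gaussian density by $\Pi/(s\delta)$ on each interval. Choosing $\delta=s^{-1/2}$ gives
$$|\mathbb Ee^{\mathrm isf(X_1)}|\le\Pi s^{-1/(2D)}\qquad(s\ge1).$$
Set $n_0=2D(K+1)$. The characteristic function of $\sum_{j\le n_0}\psi(X_j)$ is then at most $\Pi\|\zeta\|^{-K-1}$ in absolute value for $\|\zeta\|\ge1$. By Fourier inversion, this sum has density at most $\Pi$ on $\mathbb R^K$.

**Step 3: Adaptive choices preserve the bound.** Let $\mu$ be a probability measure on a compact metric space. Let $\mathcal F$ be a family of $K$-tuples of continuous functions, each having joint density at most $C$ under $\mu$. We claim that if an adaptive procedure always selects a tuple from $\mathcal F$, its answers also have joint density at most $C$.

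The case $K=1$ is immediate. In general, the first function is fixed. Let $\rho(z)$ be its density and $\mu_z$ the conditional measure given its value $z$. Consider one tuple in $\mathcal F$ beginning with this function. For almost every $z$, its remaining coordinates have density at most $C/\rho(z)$ under $\mu_z$.

This holds simultaneously for a countable dense subset of these tuples in the uniform norm. Density bounds survive weak limits, so it holds simultaneously for all of them. The induction hypothesis applied to $\mu_z$ proves the claim.

**Step 4: Information.** If a test lies in the span of $1$ and the earlier tests, its answer is already determined, and we replace it by a test outside that span. Gram–Schmidt now produces adaptive functions $\psi_k$ as in Step 2. The vector $z=(\psi_k[X])_{k\le K}$ determines the original answers.

Condition on $X_1,\dots,X_{n-n_0}$. By Steps 2 and 3, $z$ has conditional density at most $\Pi$, and it lies in $[-n\Pi,n\Pi]^K$. Comparison with the uniform law on this cube gives
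$$I(X_1,\dots,X_{n-n_0};z)\le\log\Pi+K\log(2n\Pi)\le\mathrm{poly}(d,K).$$
We may assume $n\ge2n_0$. Then these $n-n_0$ variables contain at least $n/(4g)$ disjoint groups of size $g$. The groups are independent, so their mutual informations with $z$ sum to at most the displayed bound. By symmetry these informations are equal, which proves the lemma. ∎

### A.2 Change of measure

Write $U_S=(u_i)_{i\in S}$.

**Lemma A.2.** *Suppose $\operatorname{lev}_i(J\setminus S)\le1/d$. Let $Y$ be a function of $(A,U_S)$ and of randomness independent of $U_J$. Let $u'\sim\gamma$ be independent of $Y$. For fixed $r\ge2$, large $d$, and every $F\ge0$,*
$$\mathbb EF(Y,u_i)\le C_r\big(\mathbb EF(Y,u')^{r/(r-1)}\big)^{1-1/r}.$$

*Proof.* Given $U_S$, observing $A$ is equivalent to observing $\sum_{j\in J\setminus S}u_jb_j^\top$. The rows of this matrix are independent Gaussian vectors. Each coordinate of $u_i$ has squared multiple correlation $\rho^2=\operatorname{lev}_i(J\setminus S)$ with its row.

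Consider the density of the joint law of $u_i$ and $(A,U_S)$ relative to the product of their laws. A two-dimensional Gaussian integral for each row shows that its $r$th moment under the product law is
$$\big[(1-\rho^2)^{r-1}(1-(r-1)^2\rho^2)\big]^{-d/2}=O_r(1).$$
Hölder's inequality completes the proof. ∎

### A.3 Simulating the optimizer

Fix the optimizer's random seed. By (1), every answer can be computed from $A$ and from sums $\sum_{j\le N}\varphi(u_j)$, where $\varphi$ is a test with $x=Wv_i$ for some $i\in J$. We strengthen the optimizer by returning these sums, and by revealing $A$ at the end of the first round. The total number $K$ of tests, and hence $\Lambda$, is at most $d^{O_\kappa(1)}$.

Let $Y_t$ be the sums returned in round $t$, and let $\Phi_t$ list all tests chosen in rounds $1,\dots,t$. Thus $\Phi_1$ is fixed, and $\Phi_t$ is a function of $(A,Y_{<t})$.

At a total variation cost of $o(1)$, draw the targets outside $J$ from $\gamma'$. Partition $[N]\setminus J$ into $\mathcal D_1$ and $\mathcal D_2$, with $|\mathcal D_2|=g=\lceil\sqrt N\rceil$. Let $X$ denote a fresh sample of $g$ points from $\gamma'$, and set $\delta=\Lambda^{1/2}N^{-1/4}$. We need three facts.

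**(i) The targets in $\mathcal D_2$ remain hidden.** Given $U_J$, the optimizer is an adaptive procedure on the remaining targets. Lemma A.1 and Pinsker's inequality give, for every $t$,
$$\mathrm{TV}\big((U_J,Y_{\le t},U_{\mathcal D_2}),\ (U_J,Y_{\le t},X)\big)\lesssim\delta.$$

**(ii) Only the total contribution matters.** There is a Markov kernel $\mathcal K_t$ such that the conditional law of $Y_t$ given $(U_J,U_{\mathcal D_2},Y_{<t})$ is
$$\mathcal K_t\big(A,\ Y_{<t},\ \Phi_t[U_J]+\Phi_t[U_{\mathcal D_2}]\big).$$
Indeed, subtracting the known contribution from each earlier answer leaves $\varphi[U_{\mathcal D_1}]$. The posterior of $U_{\mathcal D_1}$ is obtained by conditioning on these values one at a time. Using jointly measurable conditional distributions, each update is a fixed function of the previous posterior, the test, and the value. The arguments of $\mathcal K_t$ therefore determine the posterior, and with it the law of $Y_t$.

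**(iii) One target barely shifts the sums.** For a fixed list $\Phi$ of at most $K$ tests, define
$$\Delta_\Phi(u,u')=\mathrm{TV}\big(\Phi(u)+\Phi[X],\ \Phi(u')+\Phi[X]\big).$$
Apply Lemma A.1 to $g+1$ points and a group of size one. Pinsker's inequality and the triangle inequality give $\mathbb E\Delta_\Phi(u,u')^2\lesssim\delta^2$ for independent $u,u'\sim\gamma'$. The same bound holds for $u,u'\sim\gamma$, since $\mathrm{TV}(\gamma,\gamma')$ is exponentially small.

We now define simulated answers $\widetilde Y_t$. In round $t$, form $U_J^*$ by replacing each $u_i$, for $i\in J\setminus S_{t-1}$, with a fresh $u_i'\sim\gamma$. Draw a fresh $X$ and sample
$$\widetilde Y_t\sim\mathcal K_t\big(A,\ \widetilde Y_{<t},\ \Phi_t[U_J^*]+\Phi_t[X]\big),$$
where $\Phi_t$ is computed from the simulated history. By induction, $\widetilde Y_{\le t}$ is a function of $(A,U_{S_{t-1}})$ and independent randomness.

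Let $\varepsilon_t=\mathrm{TV}((U_J,Y_{\le t}),(U_J,\widetilde Y_{\le t}))$. By (ii), we can pass from the real process to the simulation through three changes to the input of $\mathcal K_t$.

1. Replace $U_{\mathcal D_2}$ by $X$. By (i), this costs $O(\delta)$.
2. Replace $Y_{<t}$ by $\widetilde Y_{<t}$. This costs $\varepsilon_{t-1}$.
3. Replace $\Phi_t[U_J]$ by $\Phi_t[U_J^*]$.

For the last change, condition on everything except $X$ and replace the targets one at a time. Since total variation is invariant under translations, the cost is at most
$$\sum_{i\in J\setminus S_{t-1}}\mathbb E\,\Delta_{\Phi_t}(u_i,u_i').$$
When $t=1$, the tests are fixed and each term is $O(\delta)$ by (iii). When $t\ge2$, the simulated tests depend only on $(A,U_{S_{t-2}})$ and independent randomness. Condition (3), Lemma A.2 with $r=2$, and (iii) again bound each term by $O(\delta)$. Hence $\varepsilon_t\le\varepsilon_{t-1}+O(|J|\delta)$, and $\varepsilon_T\lesssim T|J|\delta$.

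### A.4 Putting things together

If $i\in J\setminus S_T$ is recovered, then $u_i$ scores higher against $\widehat Wv_i$ than every target in $\mathcal D_2$. At cost $O(\delta)+\varepsilon_T$, replace these targets by $X$ and use the simulated output.

An independent $u'\sim\gamma$ beats all of $X$ with probability $O(1/g)$. By (3) and Lemma A.2, $u_i$ does so with probability $O(g^{-1/2})$. A union bound gives
$$\Pr\big(\mathcal R(\widehat W)\cap J\not\subseteq S_T\big)\lesssim T|J|\Lambda^{1/2}N^{-1/4}+o(1).$$
This is $o(1)$ when $C(\kappa)$ is large enough.

For the last claim, return to the original model. Condition on $U_J$, the seed, and the unordered collection of the other targets. This determines $\widehat W$. For $i\notin J$, the target $u_i$ is uniform in that collection, which has at most one strict maximizer against $\widehat Wv_i$. Thus $i$ is recovered with probability at most $1/(N-|J|)$. Summing proves the claim, which does not use (3). ∎

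## B Proofs of the Capacity Bounds

We condition on the keys and minibatches. W.h.p., all keys have norm at most $2$. Every set $J$ below has size $d^{O_{\alpha,\kappa}(1)}$, so Theorem 4.4 applies with a larger value of $\kappa$. By Markov's inequality, w.h.p. at most $\ell$ items outside $J$ are recovered. The loss bounds in Theorems 4.1 and 4.2 follow from (2).

### B.1 Minibatch concentration

Bernstein's inequality gives, w.h.p. for all $i$ and $s$,
$$|q_i^{(s)}-p_i|\lesssim\sqrt{p_i\ell/B}+\ell/B.\tag{7}$$
The expected number of sampled items is at most $\sum_i\min\{1,MBp_i\}\lesssim(MB)^{1/\alpha}$. Hence w.h.p.
$$\Big|\bigcup_s\operatorname{supp}q^{(s)}\Big|\le\ell(MB)^{1/\alpha}.\tag{8}$$
Taking $J$ to be this union already proves $|\mathcal R(\widehat W)|\le\widetilde O(B^{1/\alpha})$.

We also need a lower bound on the fluctuations. For independent minibatches $q,q'$ and an index with $Bp_i\ge\ell$, the event
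$$E_i=\big\{q_i\ge p_i+\sqrt{p_i/B},\quad q_i'\le p_i\big\}\tag{9}$$
has probability at least a constant $c>0$, by the Berry–Esseen theorem. Multinomial counts are negatively associated [23], so these events have nonpositive pairwise covariances. By Chebyshev's inequality, among any $k$ such indices at least $ck/2$ of the events occur, except with probability $O(1/k)$.

### B.2 Proof of Theorem 4.1

Let $k_t=\lceil C_0d_t(2\alpha)\rceil$ and $S_t=[k_t]$, for a large constant $C_0$.

**Case (a).** If $Bp_{2k_T}<\ell^2$, the bound $\widetilde O(B^{1/\alpha})$ suffices. Otherwise let $J=\operatorname{supp}q\cup[2k_T]$. By (7), $q_j\ge p_j/2$ for $j\le2k_T$, and $q_i\le2p_{k_t}$ for $i>k_t$.

Fix $t$ and write $k=k_{t-1}\ge C_0d$. Gaussian singular value bounds [26] give $\sum_{k<j\le2k}v_jv_j^\top\succeq\frac{k}{4d}I$ with probability $1-e^{-\Omega(k)}$. For $i\in J\setminus S_t$, it follows from (4) that
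$$\operatorname{lev}_i(J\setminus S_{t-1})\lesssim\frac{d\,p_{k_t}^2}{k\,p_k^2}=\frac{d\,k^{2\alpha-1}}{k_t^{2\alpha}}\lesssim\frac1{C_0d}.\tag{10}$$
Thus (3) holds for large $C_0$, and w.h.p. at most $k_T+\ell$ items are recovered.

**Case (b).** Truncate the population weights to $J=[n]$, keeping the full vocabulary in $Z$. When all embeddings have norm at most $2$, this changes each returned number by at most $d^{O_\kappa(1)}n^{1-\alpha}$. Here we use that derivatives of $\log Z$ are cumulants of a bounded random vector.

There are $d^{O_\kappa(1)}$ answers, each with noise of standard deviation $d^{-\kappa}$. For $n=\lceil d^{C(\alpha,\kappa)}\rceil\ge2k_T$, the two noisy transcripts can therefore be coupled to agree w.h.p. An optimizer for the exact truncated loss can generate the noise itself. Estimate (10) holds for these weights, so Theorem 4.4 again gives the bound $k_T+\ell$. ∎

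### B.3 Proof of Theorem 4.2

Let $k_t=\lceil C_0M\ell^2d_t(\alpha)\rceil$ and $S_t=[k_t]$. Let $J$ consist of $[2k_T]$ and all sampled items. As before, we may assume $Bp_{2k_T}\ge\ell^2$. Fix $t$, write $k=k_{t-1}$, and define
$$w_j=\Big(\frac{p_j}{p_k},\ \sqrt{\frac B{p_k}}(q_j^{(1)}-p_j),\ \dots,\ \sqrt{\frac B{p_k}}(q_j^{(M)}-p_j)\Big)\in\mathbb R^{M+1}.$$
The vectors $b_j$ are images of $w_j\otimes v_j$ under one linear map, so it suffices to bound the leverage scores of the latter. By (7),
$$\|w_j\|^2\lesssim M\ell\quad(j>k),\qquad \|w_i\|^2\lesssim M\ell\,p_{k_t}/p_k\quad(i>k_t).$$

Consider the matrix $\sum_{k<j\le2k}w_jw_j^\top$. Its first diagonal entry is $\Omega(k)$, and by (9) so are the others, w.h.p. For an off-diagonal entry, condition on the coordinate of smaller index, whose values are $O(\sqrt\ell)$ by (7). The other coordinate comes from an independent minibatch, so the entry is centered with variance $O(k\ell)$.

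Chebyshev's inequality bounds all off-diagonal entries by $k^{3/4}$, w.h.p. and simultaneously in $t$. Since $M$ is polylogarithmic, the matrix is at least $ckI$.

The matrix Chernoff inequality [24] concerns independent positive semidefinite $n\times n$ matrices of norm at most $R$. If their expected sum is at least $\mu I$, then their sum is at least $\mu I/2$, except with probability $ne^{-\mu/(8R)}$. Conditionally on the minibatches, apply it to
$$w_jw_j^\top\otimes v_jv_j^\top\mathbf 1\{\|v_j\|\le2\},\qquad k<j\le2k.$$
Here $R\lesssim M\ell$ and $\mu\gtrsim k/d\ge C_0M\ell^2$. The sum is therefore at least $c(k/d)I$, w.h.p. for all $t$. For $i\in J\setminus S_t$, (4) now gives
$$\operatorname{lev}_i(J\setminus S_{t-1})\lesssim dM\ell\,\frac{k^{\alpha-1}}{k_t^\alpha}\lesssim\frac1{C_0\ell d}.$$
Theorem 4.4 completes the proof. ∎

### B.4 Proof of Theorem 4.3

Use $k_t,S_t$ from Appendix B.2, and let $J=[2k_T]$ and $\sigma=d^{-2\alpha}$. Condition on the keys and on all targets outside $J$. Put $A=\sum_{i\in J}p_iu_iv_i^\top$. Condition (3) holds w.h.p. by (10).

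Halfspaces have VC dimension $d+1$. By the relative deviation inequality [25, Theorem 5.1], w.h.p. every halfspace of $\gamma$-measure $Q\ge\rho:=Cd\ell/N$ contains at least $NQ/4$ targets from outside $J$. Set
$$Q_{ij}=\gamma\{u:\langle u-u_j,Wv_i\rangle\ge0\}.$$
For every $W$, we then have $\hat p_W(j\mid i)\le4/(NQ_{ij})$ whenever $Q_{ij}\ge\rho$.

Define a modified oracle that, in round $t$, omits the targets in $J\setminus S_{t-1}$ from $Z$. Its first $t$ rounds depend only on $(A,U_{S_{t-1}})$ and independent noise. When all embeddings have norm at most $2$, the modification changes a gradient in Frobenius norm by at most
$$C\sum_{j\in J\setminus S_{t-1}}\sum_ip_i\,\hat p_W(j\mid i).$$
The total variation distance between the two noisy answers is thus at most $C\sum_{j\in J\setminus S_{t-1}}F_j$, where
$$F_j=\min\Big\{1,\ \sum_i\Big(\min\{1,p_i/\sigma\}\mathbf 1\{Q_{ij}<\rho\}+\frac{p_i\mathbf 1\{Q_{ij}\ge\rho\}}{\sigma NQ_{ij}}\Big)\Big\}.$$
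If $u_j$ were independent of $W$, each $Q_{ij}$ would be uniform on $[0,1]$, or equal to $1$ when $Wv_i=0$. The expectation of $F_j$ would then be
$$O\Big(\rho\sigma^{-1/\alpha}+\frac{\ell}{N\sigma}\Big)=O\Big(\frac{\ell(d^3+d^{2\alpha})}N\Big)=O(\ell d^{-2-\epsilon}).$$
Independence holds in the first round. In later rounds of the modified process, Lemma A.2 with large $r$ gives $\mathbb EF_j\lesssim d^{-2-\epsilon/2}$. There are $O(d^2)$ indices $j$ and polylogarithmically many queries, so the two processes can be coupled to agree w.h.p.

Finally, recovering $i\in J\setminus S_T$ requires $Q_{ii}<\rho$ at the output. In the modified process this has probability $O(\sqrt\rho)=o(d^{-2})$, by Lemma A.2. A union bound finishes the proof. ∎

## C Proofs for Block and Split Muon

### C.1 One step with general weights

**Lemma C.1.** *Let $d/\mathrm{polylog}(d)\le m\le d$, and let $u_i,v_i$ be independent with law $\mathcal N(0,I_m/m)$. Fix $a\in[-1,1]^N$ and put $G=\sum_ia_iu_iv_i^\top$. Suppose $\lambda\ge1/N$, and that some set $I$ with $|I|\le m/16$ satisfies*
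$$\|a_{I^c}\|_\infty+\|a_{I^c}\|_2/\sqrt m\le\lambda.\tag{11}$$
*There are deterministic $\theta_i\asymp\min\{|a_i|/\lambda,1\}$ such that, with probability at least $1-N^{-3}$,*
$$\big|u_j^\top h_\lambda(G)v_i-\mathbf 1\{i=j\}\operatorname{sign}(a_i)\theta_i\big|\lesssim\sqrt{\ell/m}\qquad\text{for all } i,j.$$
*Moreover, $h_\lambda$ is $(\sqrt2/\lambda)$-Lipschitz in Frobenius norm.*

*Proof.* **Derivative of the polar map.** Write the polar decomposition
$$\begin{pmatrix}G\\ \lambda I_m\end{pmatrix}=QH,\qquad H=(G^\top G+\lambda^2I_m)^{1/2}.$$
The top block of $Q$ is $h_\lambda(G)$. Differentiate in a direction $E$, and put $X=\binom E0H^{-1}$, $Y=Q^\top X$ and $K=Q^\top\dot Q$. Since $K$ is skew-symmetric and $\dot H$ is symmetric, the identity $\dot QH+Q\dot H=XH$ gives
$$(I_{2m}-QQ^\top)\dot Q=(I_{2m}-QQ^\top)X,\qquad KH+HK=YH-HY^\top.$$
In an eigenbasis of $H$, the second equation implies $|K_{kl}|\le\max\{|Y_{kl}|,|Y_{lk}|\}$. Consequently,
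$$\|Dh_\lambda(G)[E]\|_F\le\|\dot Q\|_F\le\sqrt2\,\|EH^{-1}\|_F.\tag{12}$$
This proves the Lipschitz claim.

**Concentration.** Write $G=UDV^\top$, where $D=\operatorname{diag}(a)$. For a fixed matrix $F$, the Gaussian bound $\|UF\|_{\rm op}\le\|F\|_F/\sqrt m+2\|F\|_{\rm op}$ holds with probability $1-e^{-\Omega(m)}$ [26]. Apply it to $U$ and $V$ with $F=D_{I^c}$, and then to $U$ conditionally on $V$. By (11), with probability $1-e^{-\Omega(m)}$ the three matrices
$$U_{I^c}D_{I^c},\qquad V_{I^c}D_{I^c},\qquad U_{I^c}D_{I^c}V_{I^c}^\top$$
have operator norm $O(\lambda)$. With probability of the same order, all embeddings have norm at most $2$, and $U_I,V_I$ have smallest singular value at least $1/2$. Call the intersection of these events $\mathcal G$.

On $\mathcal G$, every vector $x$ satisfies
$$\|DV^\top x\|\le2\|U_ID_IV_I^\top x\|+C\lambda\|x\|\le2\|Gx\|+C'\lambda\|x\|\lesssim\|Hx\|.$$
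Thus $\|DV^\top H^{-1}\|_{\rm op}=O(1)$. By (12), the gradient of $f=u_j^\top h_\lambda(G)v_i$ with respect to $U$ has norm $O(1)$ on $\mathcal G$. Transposing gives the same bound for $V$.

Outside $\mathcal G$, the gradient is bounded by a polynomial in $N,\|U\|_F,\|V\|_F$. Since $m\gg\ell^2$, Cauchy–Schwarz gives $\|\nabla f\|_{L^r}=O(1)$ for $r=5\ell$. The Gaussian inequality
$$\|f-\mathbb Ef\|_{L^r}\le C\sqrt{r/m}\,\|\nabla f\|_{L^r}$$
of [27], followed by Markov's inequality, yields $|f-\mathbb Ef|\lesssim\sqrt{\ell/m}$ with probability $1-N^{-5}$. We take a union bound over $i,j$. For $j\ne i$, the symmetry $(u_j,v_j)\mapsto(-u_j,-v_j)$ shows that $\mathbb Ef=0$.

**Signal.** By symmetry, assume $a_i>0$. Let $G_s$ be $G$ with $a_i$ replaced by $s$, with polar factors $Q_s,H_s$. Put $\phi(s)=u_i^\top h_\lambda(G_s)v_i$ and $\theta_i=\mathbb E\phi(a_i)$. Since $\mathbb E\phi(0)=0$, the Lipschitz bound and $\|h_\lambda\|_{\rm op}\le1$ give $\theta_i\lesssim\min\{a_i/\lambda,1\}$.

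For the lower bound, let $\Delta=Q_s-Q_{s'}$. Expanding the trace shows that
$$(s-s')(\phi(s)-\phi(s'))=\tfrac12\operatorname{tr}\big(\Delta^\top\Delta(H_s+H_{s'})\big)\ge\lambda\|\Delta\|_F^2.\tag{13}$$
In particular, $\phi$ is nondecreasing.

Take $s=\min\{a_i,\lambda\}$. Let $x$ be the normalized projection of $v_i$ orthogonal to $\{v_j:j\in I\setminus\{i\}\}$, and define $y$ from $u_i$ in the same way. With probability at least $1/2$, the event $\mathcal G$ holds and $\langle x,v_i\rangle,\langle y,u_i\rangle\ge1/2$. In that case the vectors
$$z=\binom{G_0x}{\lambda x},\qquad w=\binom{\lambda y}{-G_s^\top y}$$
have norm $O(\lambda)$. Moreover, $z$ lies in the range of $Q_0$, while $w^\top Q_s=0$ and $|\langle w,z\rangle|\ge\lambda s/4$. It follows that $\|Q_s-Q_0\|_{\rm op}\gtrsim s/\lambda$. By (13), $\phi(s)-\phi(0)\gtrsim s/\lambda$ on this event. Monotonicity now gives $\theta_i\gtrsim s/\lambda$. ∎

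### C.2 Multiple steps

We analyze both algorithms together. For block Muon, take $\xi=q$ or $\xi=p$, and $\beta=2\alpha$. For split Muon, take $\xi=q-q'$ and $\beta=\alpha$. In both cases $\|\xi\|_1\le2$ and $\|\xi\|_\infty\le1$. W.h.p., the $r$th largest absolute entry satisfies
$$|\xi|_{(r)}\le\omega r^{-\beta/2}\qquad\text{for all } r,\tag{14}$$
where $\omega\ge1$ is polylogarithmic for block Muon, and $\omega=B^{-1/2}\mathrm{polylog}(d)$ for split Muon. This is immediate for $p$. For minibatches it follows from (7), because (8) gives $1/B\le M\ell^\alpha r^{-\alpha}$ whenever $|\xi|_{(r)}\ne0$. We condition on $\xi$.

**Parameters.** Let $c_0$ be a small constant and $C_1,C_2$ large constants. Set $k_0=\lfloor m/16\rfloor$, $\tau_0=\infty$, and
$$\eta=\frac{c_0}b\sqrt{\frac m\ell},\qquad \lambda_t=\frac{C_1\omega k_t^{(1-\beta)/2}}{\sqrt m},\qquad \tau_{t+1}=\frac{C_2\ell\lambda_t}\eta=:\omega k_{t+1}^{-\beta/2}.$$
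Then $k_{t+1}^\beta=\Xi k_t^{\beta-1}$, where $\Xi=m\eta^2/(C_1C_2\ell)^2=\widetilde\Theta(d^2)$ and $\Xi\le d^2$. Hence $k_t$ increases, and
$$k_t=\Xi\,(k_0/\Xi)^{(1-1/\beta)^t}=\widetilde\Theta(d_t(\beta)).$$

For large $C_1$, every vector $a$ with
$$|a_i|\le\min\{|\xi_i|,\,2e^4\tau_t\}\qquad\text{for all } i\tag{15}$$
satisfies (11) with $\lambda=\lambda_t$. For $t=0$, let $I$ index the $k_0$ largest entries of $|\xi|$. For $t\ge1$, take $I=\emptyset$. In both cases, (14) and $\beta>1$ give $\|a_{I^c}\|_\infty\lesssim\omega k_t^{-\beta/2}$ and $\|a_{I^c}\|_2\lesssim\omega k_t^{(1-\beta)/2}$. These suffice because $k_t\gtrsim m$.

**Induction.** Let $\epsilon_i\in\{\pm1\}$ be the sign of $\xi_i$, with $\epsilon_i=1$ at zero. Define
$$r_i(W)=\hat p_{\epsilon_iW}(i\mid i),\qquad a_{t,i}=\xi_i\big(1-r_i(W_t)\big).$$
We show that w.h.p., for all $t\le T$ and all $i,j$,
$$\big|u_j^\top W_tv_i-\mathbf 1\{i=j\}\epsilon_i\mu_{t,i}\big|\le t/b,\qquad |a_{t,i}|\le e^4\tau_t,\tag{16}$$
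where $\mu_{0,i}=0$ and
$$\mu_{t+1,i}-\mu_{t,i}\asymp\eta\min\{|a_{t,i}|/\lambda_t,1\}.\tag{17}$$

The claim is trivial at $t=0$. Assume it at time $t$. For key $i$, every softmax probability at $\pm W_t$, other than $r_i(W_t)$, is then $O(1/N)$. For both algorithms, it follows that
$$R(W_t)=\sum_ia_{t,i}u_iv_i^\top+\sum_i\xi_i(U\pi_i)v_i^\top,\qquad\|\pi_i\|_\infty=O(1/N).\tag{18}$$
The coefficients $a_{t,i}$ and $\pi_i$ are determined by the blocks already used and any earlier oracle noise. Condition on these. The embeddings in the next block, multiplied by $\sqrt{d/m}$, are still independent with law $\mathcal N(0,I_m/m)$.

On that block, the rescaled second sum in (18) has Frobenius norm $O(N^{-1/2})$ with probability $1-e^{-\Omega(m)}$. Since $\lambda_t\ge d^{-O_{\alpha,\kappa}(1)}$ and $C_\star$ is large, the Lipschitz bound shows that it changes each logit by $o(1/b)$. The noise of Theorem 4.1(b) changes each logit by $\widetilde O(d^{1-\kappa}/\tau_{t+1})$. This is also $o(1/b)$, because $\tau_{t+1}\ge d^{-2\alpha}$ in that case.

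Apply Lemma C.1 to the first sum in (18), whose coefficients satisfy (15). For small $c_0$, this proves (17) and the first bound in (16) at time $t+1$. For all $s\le t+1$, that bound implies
$$\Big|\log\frac{r_i(W_s)}{1-r_i(W_s)}-\mu_{s,i}+\log(N-1)\Big|\le2.\tag{19}$$
Since $\mu_{s,i}$ is nondecreasing, $|a_{t+1,i}|\le e^4|a_{t,i}|$. This proves the second bound in (16) when $|a_{t,i}|\le\tau_{t+1}$. Otherwise, (17) gives $\mu_{t+1,i}\ge2\ell$ for large $C_2$, and then $|a_{t+1,i}|\le e^2/N\le\tau_{t+1}$. The induction is complete.

Call an item *large* if $|\xi_i|>2e^4\tau_T$. By (16), every large item has $r_i(W_T)>1/2$, and so is recovered by $\epsilon_iW_T$.

### C.3 Proof of Theorem 5.1

By (7), we can choose $k=\widetilde\Theta(\min\{d_T(2\alpha),B^{1/\alpha}\})$ so that $\xi_i\ge p_i/2>2e^4\tau_T$ for all $i\le k$. These items are large and positive, hence recovered.

For these items, $-p_i\log r_i(W_T)\le2p_i(1-r_i(W_T))\lesssim\tau_T\lesssim p_k$. For all others, (19) gives $-\log r_i(W_T)\lesssim\ell$. Therefore
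$$L(W_T)\lesssim kp_k+\ell\sum_{i>k}p_i=\widetilde O(k^{1-\alpha}).\qquad∎$$

### C.4 Proof of Theorem 5.2

**Part (a).** Choose $k=\widetilde\Theta(\min\{d_T(\alpha),B^{1/\alpha}\})$ so that $Bp_k\ge\ell$ and $\sqrt{p_k/B}>2e^4\tau_T$. For $i\le k$, the event $E_i$ in (9) makes item $i$ large and positive. W.h.p., this happens for $\Omega(k)$ items.

**Part (b).** Run split Muon in parallel on $\lceil C\log d\rceil$ independent pairs of minibatches, using disjoint blocks. Each $i\le k$ is large for a given pair with probability at least $c$. For large $C$, w.h.p. every $i\le k$ is therefore large for some pair.

In round $T+1$, query each pair at its own $\pm2W_T$. Put $\Gamma^-(W)=\Gamma(-W)-\Gamma(W)$ and form
$$R_t'=\Gamma^-(2W_T)-\Gamma^-(W_t),\qquad0\le t<T.$$
By (16), this matrix has the form (18), with coefficients $|\xi_i|\big(r_i(2W_T)-r_i(W_t)\big)$. Also, the log odds of $r_i(2W_T)$ are at least $2\mu_{T,i}-\log(N-1)-4$. We simplify the coefficients in two cases.

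- If $i$ is large, (19) gives $\mu_{T,i}\ge\log(N-1)-2$. Hence $1-r_i(2W_T)=O(1/N)$, and we set $a'_{t,i}=|a_{t,i}|$.
- Otherwise, let $a'_{t,i}$ be the positive part of the coefficient. If $\mu_{T,i}\ge6$, the coefficient is already nonnegative by (19). If $\mu_{T,i}<6$, then $r_i(W_t)=O(1/N)$.

In both cases the change is $O(|\xi_i|/N)$, which is absorbed into the second sum in (18). The coefficients $a'_{t,i}$ are nonnegative and satisfy (15).

For each pair and each $t<T$, form the increment in (5) from $R_t'$ and $\lambda_t$, on a block not used before. There are enough blocks because $b=2TM$. Let $W'$ be the sum of these increments. Applying Lemma C.1 as above gives, w.h.p.,
$$\big|u_j^\top W'v_i-\mathbf 1\{i=j\}\mu_i'\big|\le1,\qquad \mu_i'\asymp\eta\sum_{\text{pairs}}\sum_{t<T}\min\{a'_{t,i}/\lambda_t,1\}\ge0.$$
If $i$ is large for some pair, comparison with (17) gives $\mu_i'\gtrsim\mu_{T,i}\gtrsim\ell$. This applies to every $i\le k$.

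Output a sufficiently large constant multiple of $W'$. Every item $i\le k$ then has margin at least $2\ell$, so it is recovered with loss $O(1/N)$. Every other item has loss $O(\ell)$. The population loss is thus $O(1/N)+O(\ell k^{1-\alpha})=\widetilde O(k^{1-\alpha})$. ∎
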